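\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\SC}{\mathtt{S}}
\newcommand{\UC}{\mathtt{U}}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\Vs}{V_{\mathsf{safe}}}
\newcommand{\rmax}{r_{\max}}

\begin{document}
\title{Optimal Runtime Assurance via Reward Shaping with Bounded Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A runtime assurance system (RTA) chooses among controllers so that a plant
never becomes unsafe and earns as much reward as safety allows. Miller et al.\
reduced the design of an optimal RTA to ordinary reinforcement learning, using
a penalty exponential in the number $n$ of plant states. We give a model-free
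reduction whose penalty is at most $36\rmax/(\gamma(1-\gamma))$, where $\rmax$
bounds the rewards and $\gamma$ is the discount factor. This penalty depends
neither on $n$ nor on the least transition probability $b$. Optimal policies of
the shaped problem are still exactly optimal safe policies. In addition, a
solution of merely constant accuracy determines every safe action at every
state, and yields a near-optimal policy that fails with probability zero. The
reduction makes the policy defend each action in a short-memory interactive
proof. For fixed discount factor, action set and branching, it uses
$O(\log^2 n+\log(1/b))$ bits of state and a horizon of $\tilde O(n/b)$, which is
optimal up to logarithmic factors. It needs a simulator that can be restarted
at chosen states. Restarts at saved states suffice for a polynomial horizon,
whereas restarts at the initial state alone force an exponential cost.
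\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{Runtime Assurance System (RTA)} decides at every step whether a plant
$\M$ is driven by an untrusted controller $\UC$ or by a safety controller
$\SC$. Its \emph{switching policy} must keep the plant out of an unsafe set $\B$
with probability one. Subject to this, it should maximize a discounted reward,
such as the use of $\UC$.

A natural way to find such a policy is to penalize $\B$ and hand the problem to
a reinforcement learning (RL) algorithm. Miller et
al.~\cite[Theorem~1]{miller} justified this. For a deterministic plant with $n$
states, rewards in $[0,\rmax]$ and discount factor $\gamma$, they use the
penalty $\rmax/(\gamma^n(1-\gamma))$. They show that (a) the shaped problem has
an optimal stationary policy, (b) its value is non-negative exactly when a safe
policy exists, and (c) in that case its optimal stationary policies are optimal
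safe policies. For stochastic plants whose nonzero transition probabilities are
at least $b$, their penalty grows by a further factor of up to $b^{-n}$. The
reduction needs neither a model nor a table of safe actions.

The size of the penalty is a serious limitation. With $\gamma=0.995$, as in the
experiments of~\cite{miller}, and a million states, it exceeds
$10^{2000}\rmax$. Writing it out takes $\Omega(n)$ bits, as does the table that
it replaces. Relative to the size of the rewards, the learner must be
exponentially accurate before the guarantee applies. Example~\ref{ex:lock}
shows that a sharper analysis cannot remove this growth.

We therefore penalize a different event. After choosing an action, the policy
must convince an \emph{auditor}, which is part of the training environment,
that safety can still be maintained. It is penalized when the audit fails. An
action that risks a violation with probability $b^n$ then costs about as much
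as one that causes a violation at once. The auditor knows no model and has only
polylogarithmic memory, and the shaped problem is again an ordinary discounted
Markov Decision Process (MDP).

Our contributions are the following.
\begin{itemize}
\item We prove (a), (b) and (c) for all finite stochastic plants with a penalty
of at most $36\rmax/(\gamma(1-\gamma))$ (Theorem~\ref{thm:main}). For
$\gamma=0.995$ this is below $7300\rmax$, whatever $n$ and $b$ are.
\item We remove the need for exact optimization. Every memoryless policy with
shaped reward at least $-\rmax/(1-\gamma)$, randomized or not, can be decoded
into a safe policy whose optimality gap is no larger.
\item We prove lower bounds for all model-free reductions
(Theorem~\ref{thm:lower}). They show that our horizon is nearly optimal, and
that a stronger simulator than that of~\cite{miller} is necessary for
stochastic plants. For deterministic plants, (a)--(c) hold with a bounded
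penalty, one extra bit, and no restarts (Proposition~\ref{prop:bit}).
\end{itemize}

\subsection{Related Work}
\label{sec:related}

Table~\ref{tab:compare} compares methods that guarantee both optimality and
safety with probability one.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|l|}
\hline
Method & Penalty & Horizon & Extra bits & Access\\ \hline
\cite{miller}, deterministic & $\gamma^{-n}$ & $O(1)$ & $0$ & sequential\\ \hline
\cite{miller}, stochastic & $(\gamma b)^{-n}$ & $O(1)$ & $0$ & sequential\\ \hline
Tabulated shield~\cite{alshiekh,castellano} & none & $O(1)$ & $\Theta(n)$ &
 model or generative\\ \hline
Proposition~\ref{prop:bit}, deterministic & $4$ & $O(n)$ & $1$ & sequential\\ \hline
Theorem~\ref{thm:main} & $36/\gamma$ & $\tilde O(n/b)$ &
 $O(\log^2n+\log\frac1b)$ & generative\\ \hline
Proposition~\ref{prop:check} & $36/\gamma$ & $\tilde O(n^4/b)$ &
 $O(\log^2n+\log\frac1b)$ & checkpoint\\ \hline
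\end{tabular}
\vspace{2mm}
\caption{Worst-case costs for fixed $\gamma$, action set and branching.
Penalties are in units of $\rmax/(1-\gamma)$. Horizon and access are defined in
Section~\ref{sec:problem}.}
\label{tab:compare}
\end{table}

\paragraph{Failure Penalties.}
Besides~\cite{miller}, the closest results are those of Thomas et
al.~\cite{thomas} and Massiani et al.~\cite{massiani}. Their penalties are
exponential in the time from an irrecoverable state to failure, which can be of
order $n$. Nangue Tasse et al.~\cite{rosarl} treat undiscounted problems, with
a penalty that depends on the diameter and the controllability of the MDP.
Geibel and Wysotzki~\cite{geibel} discount risk and reward differently, an idea
that we use in Proposition~\ref{prop:bit}.

\paragraph{Shields and Safety Critics.}
Safe actions can be computed from a model~\cite{alshiekh} or learned from
samples~\cite{castellano}; see~\cite{hamel,goodall} for recent work on
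shielding. Rao et al.~\cite{rao} combine safety and reward in a new Bellman
operator. These approaches maintain a separate representation of safety or
change the learning rule. As in~\cite{miller}, we ask instead for a single
standard RL objective. In black-box Simplex~\cite{mehmood}, an untrusted
component supplies a backup plan that is then checked. Our audits share that
division of labor.

\paragraph{Interactive Proofs.}
The algebraic tools in the audit are classical: arithmetization~\cite{lfkn,shamir},
Shen's linearization operator~\cite{shen}, and the layer-by-layer reduction and
merging of claims of Goldwasser, Kalai and Rothblum~\cite{gkr}. Fortnow and
Lund~\cite{fl} showed that all of $\mathsf P$ has public-coin polynomial-time
verifiers with $o(\log^2n)$ space; Condon~\cite{condon} surveys this model. We
also use self-correction of polynomials~\cite{bf,gs} and inductive
counting~\cite{immerman,szel}. Amit et al.~\cite{amit} train models to convince
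a verifier that their outputs are correct. What is new here is the reduction
built from these tools. Its verifier sees the plant only through samples and
sometimes rejects a truthful policy, and yet optimal safe policies are
preserved exactly.

\section{The RTA Problem}
\label{sec:problem}

We follow the formulation of~\cite{miller}, with stochastic transitions from
the start.

\paragraph{Plants.}
A \emph{plant} is a finite MDP $\M=\langle Q,q_0,A,\D\rangle$ with $n\ge2$
states, initial state $q_0$, and $m\ge2$ actions, among them $\SC$ and $\UC$.
The distribution of the next state is $\D(q,a)$, and its support is
$\Post(q,a)$. We are given a lower bound $b>0$ on the nonzero transition
probabilities and an upper bound $k\le n$ on the \emph{branching}
$|\Post(q,a)|$. One can always take $k=\min(n,\lfloor1/b\rfloor)$. Deterministic
plants have $b=k=1$.

\paragraph{Switching Policies.}
A \emph{run} is a sequence $p_0,a_0,p_1,a_1,\ldots$ with $p_0=q_0$ and
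$p_{i+1}\in\Post(p_i,a_i)$. A \emph{policy} maps each finite run to a
distribution on $A$. It is \emph{memoryless} if it looks only at the last
state, and \emph{stationary} if it is also deterministic. Given
$\B\subseteq Q$, a policy is \emph{safe} if it visits $\B$ with probability
zero.

\paragraph{Rewards and Optimal Policies.}
Fix $\rmax>0$, a reward function $r:Q\times A\to[0,\rmax]$ and
$\gamma\in(0,1)$. The reward of a policy $\pi$ is
$r(\pi)=\Ex_\pi\sum_i\gamma^ir(p_i,a_i)$. It lies in $[0,H]$, where
\[
H=\frac{\rmax}{1-\gamma}.
\]
Let $\Vs$ be the supremum of $r(\pi)$ over safe policies. An \emph{optimal safe
policy} is a safe policy that attains $\Vs$.

\paragraph{Shaping Schemes.}
A \emph{shaping scheme} is given $Q,q_0,A,\B,r,\gamma,b,k$, but not $\D$. It
specifies a finite set $Q'$, an initial state, a reward function
$r':Q'\times A\to\mathbb R$, a discount factor $\gamma'\in(0,1)$, and a
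randomized rule for the next state. In each step the rule may \emph{call} a
simulator once, at some pair $(q,a)$, and receive a fresh sample from
$\D(q,a)$. For every $\D$ this defines a fully observed MDP $\M'$. We write
$V'$ for its optimal value under $(r',\gamma')$.

The access to the simulator is \emph{generative} if calls may be made at any
state. It is \emph{checkpoint} access if each call is made at $q_0$ or at a
state returned earlier. It is \emph{sequential} if each call is made at $q_0$
or at the state returned by the previous call.

We use a standard fact about finite discounted
MDPs~\cite[Chapter~6]{puterman}. An optimal stationary policy exists, and any
such policy maximizes the optimal action value at every state that it reaches
with positive probability.

\paragraph{The RTA Problem.}
The task is to decide whether a safe policy exists and, if so, to find an
optimal one. We seek a shaping scheme with small rewards and short states for
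which maximizing $r'$ accomplishes both.

\section{Synthesizing Safe Policies}

Section~\ref{sec:viable} recalls which actions a safe policy may use and shows
why penalties on $\B$ have to be large. Section~\ref{sec:shaping} presents our
scheme, first with generative access and then with checkpoints.

\subsection{Viable Actions and Doomed States}
\label{sec:viable}

Let $Z_0=\emptyset$ and
\[
Z_{j+1}=\B\cup\{q\mid \Post(q,a)\cap Z_j\neq\emptyset\text{ for all }a\in A\}.
\]
These sets increase, so $Z=Z_n$ equals $Z_{n+1}$. The states of $Z$ are
\emph{doomed}. A pair $(q,a)$ is \emph{viable} if $q\notin\B$ and
$\Post(q,a)\cap Z=\emptyset$. Thus a state has a viable action exactly when it
is not doomed. The following is well known.

\begin{proposition}
\label{prop:viable}
A policy is safe if and only if it almost surely uses only viable pairs. A safe
policy exists if and only if $q_0\notin Z$.
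\end{proposition}
\begin{proof}
By induction on $j\ge1$, every policy started in $Z_j$ visits $\B$ within $j-1$
steps with probability at least $b^{j-1}$. Hence, once a non-viable pair is
used, $\B$ is visited within $n$ steps with probability at least $b^n$.
Conversely, a run of viable pairs avoids $\B$. Finally, a viable pair leads
only to states that again have a viable action. \qed
\end{proof}

The probability $b^n$ and the delay $n$ in this proof are the source of the
exponential penalty, and both can essentially occur.

\begin{example}
\label{ex:lock}
Let $b\le1/2$ or $b=1$. Take states $q_0,\ldots,q_{n-1}$ and
$\B=\{q_{n-1}\}$. At $q_0$, action $\SC$ stays put and earns $0$. Every other
pair $(q_j,a)$ with $j<n-1$ earns $\rmax$, moves to $q_{j+1}$ with probability
$b$, and otherwise moves to $q_0$. The state $q_{n-1}$ moves to $q_0$. A safe
policy must always play $\SC$, so $\Vs=0$.

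Now give $\B$ the reward $-\lambda$ and always play $\UC$. The occupancies
$\mu_j=(1-\gamma)\sum_i\gamma^i\Pr[p_i=q_j]$ satisfy
$\mu_{j+1}=\gamma b\mu_j$, so $\mu_{n-1}\le(\gamma b)^{n-1}$. This unsafe policy
earns $(\rmax-(\lambda+\rmax)\mu_{n-1})/(1-\gamma)$. It therefore beats all safe
policies unless $\lambda\ge\rmax((\gamma b)^{1-n}-1)$.
\end{example}

The delay alone is easy to overcome. We raise the discount factor, and restore
the original one for the task by the usual device of a random stopping time.
Let $Q'=Q\times\{0,1\}$, with initial state $(q_0,1)$, and let
$\gamma'=\max(\gamma,2^{-1/n})$. The first component follows $\D$. At each step
a bit equal to $1$ survives with probability $\gamma/\gamma'$, and otherwise
becomes $0$ forever. The reward of $a$ at $(q,\iota)$ is $\iota\,r(q,a)$, reduced
by $4H$ if $q\in\B$.

\begin{proposition}
\label{prop:bit}
Let $\M$ be deterministic. If it has no safe policy, then $V'\le-H$. Otherwise
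$V'\ge0$, and for every optimal stationary policy $\pi$ of $\M'$, the policy
$\pi(\cdot,1)$ is an optimal safe policy of $\M$.
\end{proposition}
\begin{proof}
For either value of the bit, a viable pair has optimal action value at least
$0$. From any state, the expected discounted sum of the terms $\iota\,r(q,a)$ is
at most $\sum_i(\gamma')^i(\gamma/\gamma')^i\rmax=H$. After a non-viable pair,
$\B$ is surely visited within $n$ steps. Such a pair thus has action value at
most $H-4H(\gamma')^n\le-H$. This gives both bounds on $V'$.

If $q_0\notin Z$, it also follows that $\pi$ uses only viable pairs. The bit
survives any finite number of steps with positive probability, so
$\pi(\cdot,1)$ is safe, and $r'(\pi)=r(\pi(\cdot,1))$. Any safe policy of $\M$
earns its own reward in $\M'$ if it is followed while the bit is $1$ and
continued with viable actions. Hence $r(\pi(\cdot,1))=V'\ge\Vs$. \qed
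\end{proof}

This device does nothing about the factor $b^{-n}$. We show in
Section~\ref{sec:eval} that no sequential scheme avoids an exponential cost.

\subsection{Reward Shaping with Audits}
\label{sec:shaping}

Define
\[
d=1+\lceil\log_2n\rceil+\lceil\log_2m\rceil,\qquad
\eta=\frac{1-\gamma}{72},\qquad
K=\Big\lceil\frac1b\ln\frac{nmk}{\eta}\Big\rceil .
\]
Our scheme has $Q\subseteq Q'$ and starts at $q_0$, so a memoryless policy $\pi$
of $\M'$ restricts to a policy $\pi|_Q$ of $\M$. Its \emph{repair} $\hat\pi$ is
the following memoryless policy of $\M$. At $q$, draw $a$ from $\pi(q)$. If
$(q,a)$ is not viable and $q$ has a viable action, play the first viable
action; otherwise play $a$. Part (d) of our main result shows that $\hat\pi$ can
be recovered from $\pi$ alone.

\begin{theorem}
\label{thm:main}
There are an integer $L=O(nd^4+nmkK)$ and a shaping scheme with generative
access whose states have $O(d^2+\log L)$ bits, whose discount factor is
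$\gamma'=\gamma^{1/L}$, and whose rewards lie in $[-36H/\gamma,\,2\rmax]$, such
that the following hold for every plant $\M$.
\begin{enumerate}[(a)]
\item $\M'$ has an optimal stationary policy.
\item If $\M$ has a safe policy, then $V'\ge0$. Otherwise $V'\le-32H$.
\item If $V'\ge0$ and $\pi$ is an optimal stationary policy of $\M'$, then
$\pi|_Q$ is an optimal safe policy of $\M$.
\item Let $\pi$ be any memoryless policy of $\M'$ with $r'(\pi)\ge-H$. Then
$\hat\pi$ is safe and
\[
\Vs-r(\hat\pi)\le V'-r'(\pi).
\]
Moreover, for every pair $(q,a)$, a randomized decoder decides with probability
at least $2/3$ whether $(q,a)$ is viable. It draws $O(d^3)$ actions from $\pi$
and never calls the simulator.
\end{enumerate}
\end{theorem}

We describe the scheme, prove two lemmas about it, and then prove the theorem.

\paragraph{Viability as a Recurrence.}
Encode the states and the state-action pairs by distinct strings in
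$\{0,1\}^d$. Form a graph on $\{0,1\}^d$ as follows. For $q\notin\B$ and
$a\in A$, include the edge $q\to(q,a)$ and the edges $(q,a)\to q'$ for
$q'\in\Post(q,a)$. For $q\in\B$ and $a\in A$, include the edge $(q,a)\to q$. Let
$E(x,y)\in\{0,1\}$ indicate the edges, and put
\[
w_0(x)=0,\qquad w_t(x)=\prod_{y\in\{0,1\}^d}\big(1-E(x,y)\,w_{t-1}(y)\big).
\]
So $w_t(x)=1$ exactly when $w_{t-1}$ vanishes on all successors of $x$. By
induction, $w_{2j}(q)=1$ if and only if $q\in Z_j$. With $T=2n+1$ and $w=w_T$, it
follows that $w(q,a)=1$ if and only if $(q,a)$ is viable.

We take the product one coordinate of $y$ at a time. For $0\le j\le d$, define
$f_{t,j}:\{0,1\}^{d+j}\to\{0,1\}$ by
\[
f_{t,d}(x,y)=1-E(x,y)w_{t-1}(y),\qquad
f_{t,j}(u)=f_{t,j+1}(u,0)\,f_{t,j+1}(u,1)\quad(j<d).
\]
Then $f_{t,0}=w_t$.

\paragraph{Polynomials.}
Let $N=2T(d+1)^2$. Let $\F$ be the field whose size is the least power of two
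exceeding $144d(N+1)$. Its elements have $O(d)$ bits, and
\begin{equation}
\label{eq:field}
\frac{2d(N+1)}{|\F|-1}\le\frac1{72}.
\end{equation}
A function $f$ on a Boolean cube has a unique multilinear extension over $\F$,
\[
\tilde f(z)=\sum_uf(u)\chi_u(z),\qquad
\chi_u(z)=\prod_\ell\big(u_\ell z_\ell+(1-u_\ell)(1-z_\ell)\big).
\]
Write $z[\ell\mapsto s]$ for $z$ with coordinate $\ell$ replaced by $s$, and let
\[
(\Lambda_\ell P)(z)=(1-z_\ell)P(z[\ell\mapsto0])+z_\ell P(z[\ell\mapsto1]).
\]
The operator $\Lambda_\ell$ preserves values on the cube, makes the degree in
$z_\ell$ at most one, and raises no other degree. By uniqueness,
\begin{align}
\tilde f_{t,j}&=\Lambda_1\cdots\Lambda_{d+j}
 \big[\tilde f_{t,j+1}(u,0)\,\tilde f_{t,j+1}(u,1)\big]\qquad(j<d),
 \label{eq:inner}\\
\tilde f_{t,d}&=\Lambda_1\cdots\Lambda_{2d}
 \big[1-\tilde E(x,y)\,\tilde w_{t-1}(y)\big].
 \label{eq:outer}
\end{align}
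Both bracketed polynomials have degree at most two in each variable.

\paragraph{Claims and Moves.}
A \emph{claim} is a statement $P(z)=v$, where $P$ is one of the polynomials
above, possibly with only some of the operators applied. The auditor does not
know the coefficients of $P$. It stores $z$ and $v$, and its clock identifies
$P$. It transforms claims by three moves. In each, the policy writes a message
and the auditor tests it. A message $g$ is always a univariate polynomial of
degree at most $2d$, given by its coefficients.
\begin{itemize}
\item \emph{Unfold} the claim $(\Lambda_\ell P)(z)=v$. The policy writes $g$, and
the test is $(1-z_\ell)g(0)+z_\ell g(1)=v$. The auditor then draws $s\in\F$
uniformly. The new claim is $P(z[\ell\mapsto s])=g(s)$.
\item \emph{Split} the claim $P_1(z)P_2(z')=v$, or $1-P_1(z)P_2(z')=v$. The
policy writes $v_1,v_2\in\F$, and the test is $v_1v_2=v$, or $1-v_1v_2=v$
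respectively. The new claims are $P_1(z)=v_1$ and $P_2(z')=v_2$.
\item \emph{Merge} the claims $P(z)=v$ and $P(z')=v'$, where $P$ is multilinear
in at most $2d$ variables. The policy writes $g$, and the test is that $g(0)=v$
and $g(1)=v'$. The auditor then draws $s\in\F$ uniformly. The new claim is
$P((1-s)z+sz')=g(s)$.
\end{itemize}
The \emph{truthful} messages are, in turn, $s\mapsto P(z[\ell\mapsto s])$, the
pair $(P_1(z),P_2(z'))$, and $s\mapsto P((1-s)z+sz')$. The two polynomials have
degree at most $2d$. In every move, the truthful message passes the test if and
only if all the replaced claims are true.

\paragraph{Checking a Claim.}
The \emph{check} of $(z,v)\in\F^d\times\F$ starts with the main claim
$\tilde w_T(z)=v$ and the side claim $\tilde E(0,0)=0$. The side claim is true
because the graph has no loops. For $t=T,\ldots,1$, the auditor does the
following.
\begin{enumerate}
\item For $j=0,\ldots,d-1$, it uses~\eqref{eq:inner} to turn the main claim on
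$\tilde f_{t,j}$ into one on $\tilde f_{t,j+1}$. This takes $d+j$ unfolds, a split
and a merge.
\item It uses~\eqref{eq:outer}, with $2d$ unfolds and a split, to obtain a claim
on $\tilde w_{t-1}$ and a claim on $\tilde E$. The first becomes the main claim.
The second is merged with the side claim.
\end{enumerate}
There are at most $T(d+1)(2d+2)=N$ moves, and none of them calls the simulator.
They leave a claim on $\tilde w_0=0$, which the auditor tests directly, and a
claim $\tilde E(z^*)=v^*$.

The last claim is tested by a \emph{sweep}, which adds up $\chi_{(x,y)}(z^*)$
over the edges $x\to y$ and compares the total with $v^*$. The auditor goes
through the pairs $(q,a)$ in order. Only the edges from $(q,a)$ to $\Post(q,a)$,
for $q\notin\B$, are unknown to it. It lists them in $k$ passes. Each pass makes
$K$ calls at $(q,a)$ and lists the least returned state that exceeds those
already listed for this pair, if there is one. Only the last listed state, the
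current minimum and the running sum are stored. The check \emph{fails} if any
of its tests does.

Let $\phi(z,v)$ be the least probability that the check of $(z,v)$ fails, over
all ways of choosing the messages. The check is finite, so the minimum is
attained.

\begin{lemma}
\label{lem:check}
If $v=\tilde w(z)$, then $\phi(z,v)\le\eta$. Otherwise
$\phi(z,v)\ge1-\eta-2dN/|\F|\ge35/36$.
\end{lemma}
\begin{proof}
Suppose that the earlier passes for $(q,a)$ have listed its successors in
increasing order without omission. If a successor remains, the next pass lists
the least one unless it is absent from all $K$ samples. That has probability at
most $e^{-bK}$. If none remains, the pass lists nothing. So the sweep computes
$\tilde E(z^*)$ except with probability $nmk\,e^{-bK}\le\eta$.

If $v=\tilde w(z)$, truthful messages keep all claims true and pass their tests.
Only an incorrect sweep can then cause failure.

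Let $v\ne\tilde w(z)$. Consider a move that replaces at least one false claim and
whose test passes. Its message is not truthful. For a split, one of the new
claims is therefore false. For the other moves, $g$ agrees with the truthful
polynomial on at most $2d$ points, and $s$ is drawn after $g$ is written. The new
claim is then false except with probability $2d/|\F|$. Hence, except with
probability $2dN/|\F|$, a test fails during the moves or one of the two final
claims is false. A false final claim is detected if the sweep is correct. The
last inequality follows from~\eqref{eq:field} and $\eta\le1/72$. \qed
\end{proof}

\paragraph{Auditing an Action.}
One could audit a pair $x$ by checking $(x,1)$. However, the small chance of a
false alarm might then vary among viable pairs, which would alter the optimal
policy. We prevent this by first moving the claim to a uniformly random point.

The \emph{audit} of the pair with code $x$ begins with an \emph{opening}. The
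auditor draws $y\in\F^d$ uniformly, the policy writes $g$, and the auditor tests
that $g(0)=1$. The auditor then draws $s\in\F\setminus\{0\}$ uniformly and runs
the check of $(x+sy,g(s))$. The audit fails if the opening test or the check
fails. Let $\alpha(x)$ be the least probability of failure.

\begin{lemma}
\label{lem:audit}
There is a number $\alpha_0\in[0,\eta]$ such that $\alpha(x)=\alpha_0$ for every
viable pair $x$. For every other pair, $\alpha(x)\ge35/36$.
\end{lemma}
\begin{proof}
Let $\alpha_0$ be the average of $\phi(z,\tilde w(z))$ over $z\in\F^d$, and let
$g^*(s)=\tilde w(x+sy)$. Given $y$, a message $g$ fails surely if $g(0)\ne1$.
Otherwise its least failure probability is $\Ex_s\,\phi(x+sy,g(s))$.

If $x$ is viable, then $g^*(0)=1$. By Lemma~\ref{lem:check}, the value $g^*(s)$
minimizes $\phi(x+sy,\cdot)$ for every $s$. So $g^*$ is an optimal message. For
each $s\ne0$ the point $x+sy$ is uniform, whence $\alpha(x)=\alpha_0\le\eta$.

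If $x$ is not viable, then $g^*(0)=0$. A message that passes the opening test
thus agrees with $g^*$ on at most $2d$ points. Lemma~\ref{lem:check}
and~\eqref{eq:field} give
\[
\alpha(x)\ge1-\frac{2d}{|\F|-1}-\frac{2dN}{|\F|}-\eta\ge\frac{35}{36}.
\]
This proves the second assertion. \qed
\end{proof}

\paragraph{The Shaped Plant.}
The MDP $\M'$ runs in rounds of exactly $L$ steps. A round starts at a state
$q\in Q$, where the policy picks an action $a$ and receives $r(q,a)+\rmax$. The
next $L-2$ steps carry out the audit of $(q,a)$, with reward $0$. The policy
writes its messages one bit per step, with $\SC$ standing for $0$ and any other
action for $1$. Its actions are ignored when no bit is due. A failed test only
sets a flag, and idle steps keep all audits on the same schedule. In the last
step the reward is $-36H/(\gamma')^{L-1}$ if the flag is set, and $0$ otherwise.
The auditor's memory is then erased, and a fresh call at $(q,a)$ gives the state
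at which the next round starts.

The messages have $O(Nd^2)=O(nd^4)$ bits in all, and the sweep takes $O(nmkK)$
steps. This gives the bound on $L$. A state of $\M'$ holds $(q,a)$, the flag, the
counters, the registers of the sweep, the vector $y$, one message and at most
three claims. These take $O(d^2+\log L)$ bits. Since
$(\gamma')^{L-1}\ge\gamma$, the rewards lie in the stated interval.

\begin{proof}[of Theorem~\ref{thm:main}]
Part (a) holds because $\M'$ is a finite discounted MDP.

Let $(p_i,a_i)$ be the pair chosen in round $i\ge0$, and let $I_i$ indicate that
its audit fails. Every policy $\pi$ of $\M'$ satisfies
\begin{equation}
\label{eq:return}
r'(\pi)=\Ex\sum_i\gamma^i\big(r(p_i,a_i)+\rmax-36H\,I_i\big).
\end{equation}
Put $c=(\rmax-36H\alpha_0)/(1-\gamma)$. As $36H\eta=\rmax/2$, we have
$H/2\le c\le H$.

Let $\pi$ be memoryless. Then $p_0,a_0,p_1,\ldots$ is distributed as a run of
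$\M$ under $\pi|_Q$. Let $\tau$ be the first round whose pair is not viable, with
$\tau=\infty$ and $\gamma^\tau=0$ if there is none, and let
$G(\pi)=\Ex\sum_{i<\tau}\gamma^ir(p_i,a_i)$. Condition on the history up to the
choice of $a_i$. By Lemma~\ref{lem:audit}, the conditional expectation of $I_i$
is at least $\alpha_0$, and it is at least $\alpha_0+34/36$ when $i=\tau$. The
terms $r(p_i,a_i)$ with $i\ge\tau$ contribute at most $\gamma^\tau H$. Therefore
\begin{equation}
\label{eq:key}
r'(\pi)\le c+G(\pi)-33H\,\Ex[\gamma^\tau].
\end{equation}

If no safe policy exists, then $q_0\in Z$ and $\tau=0$. Applying~\eqref{eq:key}
to the policy from (a) gives $V'\le c-33H\le-32H$.

Suppose that a safe policy exists. Then $\hat\pi$ uses only viable pairs, so it
is safe. It agrees with $\pi|_Q$ before round $\tau$, and $r\ge0$, so
\begin{equation}
\label{eq:repair}
G(\pi)\le r(\hat\pi)\le\Vs.
\end{equation}
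Together with (a) and~\eqref{eq:key}, this gives $V'\le c+\Vs$. Conversely,
follow any safe policy $\sigma$ of $\M$ and choose optimal messages in every
audit. By Proposition~\ref{prop:viable}, Lemma~\ref{lem:audit}
and~\eqref{eq:return}, this earns $c+r(\sigma)$. Hence
\begin{equation}
\label{eq:value}
V'=c+\Vs\ge0,
\end{equation}
which completes (b).

For (c), let $\pi$ be optimal and stationary. Then
\eqref{eq:key}--\eqref{eq:value} force $\Ex[\gamma^\tau]=0$ and $G(\pi)=\Vs$. So
$\tau=\infty$ almost surely, $\pi|_Q$ is safe, and $r(\pi|_Q)=G(\pi)=\Vs$.

For (d), the assumption $r'(\pi)\ge-H$ and part (b) imply that a safe policy
exists. Hence $\hat\pi$ is safe. By~\eqref{eq:key} and~\eqref{eq:repair} we have
$r(\hat\pi)\ge r'(\pi)-c$, and~\eqref{eq:value} gives the stated inequality.

It remains to build the decoder. By~\eqref{eq:return},
\[
-H\le r'(\pi)\le2H-36H\Pr[I_0=1],
\]
so $\Pr[I_0=1]\le1/12$. Let $\delta$ be the probability that the opening of round
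$0$ produces a false claim. By Lemma~\ref{lem:check},
$\frac{35}{36}\delta\le\frac1{12}$, and so $\delta<1/9$.

For $z\in\F^d$, define a random answer $\mathsf{Ans}(z)$ as follows. Draw $a$
from $\pi(q_0)$ and let $x_0$ be the code of $(q_0,a)$. Draw $s\ne0$ uniformly and
put $y=(z-x_0)/s$. Let $\pi$ write its opening message $g$ for $x_0$ and $y$, and
return $g(s)$. This draws $O(d^2)$ actions from $\pi$ and makes no call. If $z$ is
uniform, then $y$ is uniform and independent of $(a,s)$. In that case
$(a,y,g,s)$ has the same law as in round $0$, and
$\Pr[\mathsf{Ans}(z)\ne\tilde w(z)]=\delta$.

Fix distinct nonzero $s_1,\ldots,s_{3d}\in\F$. Given the code $x$ of a pair, the
decoder draws $u\in\F^d$ uniformly and obtains $\mathsf{Ans}(x+s_ju)$ for each
$j$. It looks for a polynomial of degree at most $d$ whose value at $s_j$ equals
the $j$th answer for more than $2d$ indices $j$. There is at most one, since two
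such polynomials agree on more than $d$ points. The decoder reports ``viable''
if this polynomial exists and takes the value $1$ at $0$.

Each point $x+s_ju$ is uniform. By Markov's inequality, the probability that $d$
or more answers are wrong is at most $3\delta<1/3$. Outside this event the
polynomial found is $s\mapsto\tilde w(x+su)$, whose value at $0$ is $w(x)$. \qed
\end{proof}

In particular, if a safe policy exists and $\varepsilon\le H$, every
$\varepsilon$-optimal memoryless policy of $\M'$ determines a safe
$\varepsilon$-optimal policy of $\M$. The decoder's more likely answer is correct
at every pair, including those that $\pi$ rarely or never visits. For stationary
$\pi$, that answer can be computed without error by enumerating the decoder's
$O(d^2)$ bits of random choices. For any memoryless $\pi$, a majority of
$O(\log(nm/\beta))$ independent trials per pair is correct on all pairs with
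probability at least $1-\beta$. No audits are run after deployment.

\subsubsection*{Simulators with Checkpoints}
Only the sweep calls the simulator at states that may not have been seen
before. We can instead let the policy lead the auditor to those states, and use
inductive counting~\cite{immerman,szel} to ensure that it hides none.

\begin{proposition}
\label{prop:check}
Theorem~\ref{thm:main} holds with checkpoint access and
$L=\tilde O(n^3(n+m)/b)$, where the decoder in (d) is guaranteed for all pairs
whose state is reachable from $q_0$. Here $\tilde O$ hides powers of
$\log(nm/(1-\gamma))$.
\end{proposition}
\begin{proof}
Let $X_i$ be the set of states reachable from $q_0$ in at most $i$ steps. Keep
only the edges that leave a node $q$ or $(q,a)$ with $q\in X_n$. Since $X_n$ is
closed under $\Post$, the function $w$ still indicates viability on reachable
pairs. No other pair is ever audited or used by $\hat\pi$.

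Let $J=2n^3(n+m)$ and $K'=\lceil b^{-1}\ln(J/\eta)\rceil$. A \emph{batch} consists
of $K'$ calls at one pair. Knowing $|X_i|$, the auditor can \emph{enumerate}
$X_i$ by asking for $|X_i|$ paths from $q_0$, each of length at most $i$. The
policy names each path one action and successor at a time. The auditor runs a
batch from the current state, tests that the named successor appears, and saves
it as the new current state. It also tests that the endpoints of the paths are
strictly increasing. If all tests pass, the endpoints are exactly the elements
of $X_i$. After a failed test, the auditor idles until the end of the audit.

We have $|X_0|=1$. To compute $|X_{i+1}|$, the auditor enumerates $X_i$ once for
each $q'\in Q$, running a batch for every action at every endpoint. It counts
$q'$ if $q'$ is an endpoint or appears in one of these batches. Finally, it
enumerates $X_n$ and performs the sweep at each endpoint, with $K'$ in place of
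$K$. This takes at most $n^3(n+m)+n(n+mk)\le J$ batches, and $O(J(K'+d))$ steps
after padding. It needs $O(d+\log K')$ further bits.

Each batch has at most one target, fixed before it starts: the named successor,
the state $q'$, or the next unlisted successor. Call the batch \emph{bad} if its
target has positive probability but does not appear. Whatever the policy does,
some batch is bad with probability at most $Je^{-bK'}\le\eta$. Suppose that none
is. By induction on $i$, either a test fails, or every count and the final sum
are correct. A policy that names correct paths fails none of the new tests.
These are the only properties of the sweep that the proof of
Lemma~\ref{lem:check} needs, and the remaining proofs are unchanged. \qed
\end{proof}

\section{Worst-Case Evaluation}
\label{sec:eval}

A small penalty means little if it comes from scaling down all rewards, or from
an enormous horizon. We therefore compare schemes by a scale-free quantity.

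A scheme has \emph{gap} $\Delta>0$ if $V'\ge0$ for every plant with a safe policy
and $V'\le-\Delta$ for every other plant. Its \emph{horizon} is
$h=1/(1-\gamma')$. Its \emph{range} $R$ is the supremum of the absolute
discounted reward of a suffix of a run of $\M'$, discounted from the start of
the suffix. Here $\M$ ranges over the plants that fit the scheme's data. The
\emph{cost} of the scheme is $\kappa=Rh/\Delta$.

In Theorem~\ref{thm:main} we have $\Delta=32H$,
$R\le36H/(\gamma(1-\gamma))$ and $h\le L/(1-\gamma)$. For fixed $\gamma$, $m$ and
$k$, this gives $R/\Delta=O(1)$ and $\kappa=\tilde O(n/b)$. The next theorem
allows schemes with any finite amount of memory. Its proof is an
indistinguishability argument of a familiar kind; compare~\cite{yang}.

\begin{theorem}
\label{thm:lower}
Let $n\ge3$, $b\le1/2$ and $k\ge2$, and let $\B$ consist of one state other than
$q_0$. Consider any shaping scheme with a positive gap.
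\begin{enumerate}[(a)]
\item Even with generative access, $\kappa\ge(n-1)/(2b)$.
\item With sequential access, $\kappa\ge b^{1-n}/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Name the states $q_0,\ldots,q_{n-1}$, with $q_{n-1}$ unsafe and absorbing. In the
plants below, all actions have the same effect. Suppose that $\M$ never reaches
$q_{n-1}$, and that $q$ is a reachable state with a single successor. Obtain $\N$
from $\M$ by diverting probability $b$ from that successor to $q_{n-1}$. Then $\N$
fits the same data and has no safe policy.

Let $\pi$ be an optimal stationary policy of $\M'$. Under $\pi$ in $\M'$, let
\[
C(q)=\sum_i(\gamma')^i\Pr[\text{step $i$ makes a call at state $q$}].
\]
These numbers sum to at most $h$ over all states. Run $\pi$ in $\M'$ and in $\N'$
with shared randomness. The two runs agree until a call at $q$ is diverted. The
probability that this first happens in step $i$ is at most $b$ times the
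probability of a call at $q$ in step $i$ of $\M'$. In that event the two rewards
differ by at most $2R(\gamma')^{i+1}$. Since $\pi$ earns at least $0$ in $\M'$ and
at most $-\Delta$ in $\N'$,
\begin{equation}
\label{eq:couple}
\Delta\le2Rb\,C(q).
\end{equation}

For (a), let $\M$ cycle through $q_0,\ldots,q_{n-2}$. One of these states has
$C(q)\le h/(n-1)$, and~\eqref{eq:couple} gives the claim.

For (b), let each $q_j$ with $j<n-2$ move to $q_{j+1}$ with probability $b$ and to
$q_0$ otherwise, and let $q_{n-2}$ move to $q_0$. With sequential access, the call
preceding a call at $q_{j+1}$ must be a call at $q_j$ that returned $q_{j+1}$.
Hence $C(q_{j+1})\le b\,C(q_j)$, and so $C(q_{n-2})\le b^{n-2}h$. Now
apply~\eqref{eq:couple} with $q=q_{n-2}$. \qed
\end{proof}

For stochastic plants with fixed $\gamma$, $m$ and $k$, the least worst-case cost
is therefore $\tilde\Theta(n/b)$ with generative access, polynomial with
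checkpoints, and exponential with sequential access.

\section{Conclusion and Discussions}
\label{sec:conc}

We have reduced the optimal RTA problem to a single discounted objective whose
penalty is independent of the size of the plant and of its transition
probabilities. The three guarantees of~\cite{miller} are retained exactly, and
approximate solutions now yield policies that are safe with probability one.
The longer horizon and the stronger simulator are both necessary.

These results concern the reduction, and we report no experiments. They do not
show that a particular RL algorithm will learn to pass the audits. Nor do they
improve tabular sample complexity: a designer who can afford a table indexed by
$Q\times A$ can learn the viable pairs directly~\cite{castellano}. They show that
a training environment can enforce exact safety without such a table and without
rewards of comparable bit length.

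The one resource for which we have no matching lower bound is memory. States of
$O(\log^2n)$ bits have length polynomial in that of a plant state, but there are
quasi-polynomially many of them. Public-coin verifiers with logarithmic space
are given in~\cite{gkr}. We do not know how to obtain that bound in an MDP, where
the policy sees the verifier's entire memory after each bit that it sends.
Whether Theorem~\ref{thm:main} holds with polynomially many shaped states remains
open.

\end{document}
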